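# Narrow Information Campaigns and Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Liang and Mu, short-lived agents choose among correlated Gaussian sources and may settle on a set from which they learn inefficiently slowly. The known remedy publishes one free signal for each confounder in the best set. We ask how narrow the remedy can be, and what narrowness costs. In every environment and for every given prior, *one* signal about the confounders alone restores efficient learning. Now fix a positive lower bound on prior variances, and let the planner know the prior. One signal then requires precision at most proportional to the largest prior standard deviation, and in some environments this order is necessary. *Two* signals require only bounded precision, however diffuse the prior is. Finally, when the best set is unique, we find the exact number of signals needed by a planner who must succeed for all priors at once. It can equal the number of confounders.

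## 1 Introduction

A community that chooses its own sources of information can choose badly forever. Liang and Mu (2017) show this in a model with one payoff-relevant state, $K-1$ confounders, and finitely many Gaussian sources. The best sources may be valuable only once several confounders are understood. No short-lived agent gains from starting that work, and society stays in a *learning trap*.

Their remedy is broad. The planner publishes $K-1$ precise signals, a number that Liang and Mu (2018) lower to $k-1$, where $k$ is the size of the best set of sources. In either case she teaches the relevant confounders herself. We ask whether she can instead publish something narrow that leads agents to study the confounders on their own. How does the number of signals she needs trade off against their precision, and against her knowledge of society's beliefs?

Consider researchers who estimate the effect of a drug. They can run small, clean trials, or they can use a hospital registry whose records are distorted by many factors. Each factor could be studied, but no such study is worthwhile alone. Suppose an agency audits the registry and publishes an estimate of its total bias. Researchers use the registry until they have exhausted the audit, and then return to small trials.

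Now suppose the audit measures a *slightly different* combination of the factors. Comparing the registry with the audit pins down the drug's effect up to the mismatch. The mismatch becomes the main remaining source of error, so studies of the separate factors become worthwhile one at a time. After enough of them, the registry and those studies are the best choice without further help.

We show that such a perturbed audit works in every environment. The table summarizes the results. Here $V^0$ is the prior covariance matrix, $\nu>0$ is fixed, and $\sigma\ge1$. Constants depend on the sources and on $\nu$.

| What the planner knows | Signals | Precision per signal |
|---|---|---|
| Only that $\nu I\preceq V^0\preceq\sigma^2I$ | 1 | $O(\sigma^2)$ suffices |
| $V^0$, where $\nu I\preceq V^0\preceq\sigma^2I$ | 1 | $O(\sigma)$ suffices; tight in some environments |
| $V^0$, where $\nu I\preceq V^0$ | 2 | $O(1)$ suffices |
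| Nothing about $V^0$ (best set unique) | exactly $r^*$ | $O(1)$ suffices; no precision makes up for fewer signals |

The number $r^*\le k-1$ is an explicit codimension, defined in Section 5. In the first three rows the guarantee is not only asymptotic. Every agent after the release, at every history, adds nearly the optimal long-run amount of precision.

These results also settle a conjecture in the conclusion of Liang and Mu (2017), that in many environments one kind of free information is ineffective whatever its precision. If the prior is fixed before the signal is chosen, as in their Proposition 2, there is no such environment. If the signal must work for all priors and the best set is unique, the environments in question are exactly those with $r^*\ge2$.

## 2 Model

We use the framework of Liang and Mu (2017). The state is $\theta=(\omega,b)\in\mathbb R\times\mathbb R^n$, where $n=K-1\ge1$. The prior is Gaussian with positive definite covariance matrix $V^0$. Only $\omega$ is payoff-relevant. Each observation of source $i\in[N]$ yields

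$$X_i=a_i\omega+h_i'b+\epsilon_i,$$

with fresh standard normal noise. The matrix $C$ with rows $c_i=(a_i,h_i)$ is the *environment*. We assume that it has rank $K$. (If the sources identify $\omega$ but have lower rank, drop the combinations of confounders on which no source depends.)

Agents arrive one at a time and see all past observations. Each observes a source that minimizes the posterior variance of $\omega$. Liang, Mu and Syrgkanis (2017) show that this is optimal in any decision problem about $\omega$. Ties are broken arbitrarily, and our results hold along every resulting path.

A set of sources is *spanning* if its coefficient vectors span $e_1=(1,0,\dots,0)$. For a minimal spanning set $\mathcal S$, write $e_1=\sum_{i\in\mathcal S}\beta_ic_i$ and $Asd(\mathcal S)=\sum_i|\beta_i|$. For $A\subseteq[N]$, let

$$\rho(A)=\max\{1/Asd(\mathcal S):\mathcal S\subseteq A\text{ is minimally spanning}\},$$

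with $\rho(A)=0$ if $A$ is not spanning. Put $\rho=\rho([N])$. *Unique Minimizer* holds if a single set $\mathcal S^*$ attains $\rho$. In that case the optimal frequencies $\lambda_i^*$ are proportional to $|\beta_i|$ on $\mathcal S^*$ and are zero elsewhere. We assume Unique Minimizer only where we say so.

### 2.1 Campaigns

A *campaign* is a finite list of free public signals $\langle p_j,\theta\rangle+\mathcal N(0,1)$ with independent noises, each released once. The *precision* of signal $j$ is $\|p_j\|^2$. A signal is *auxiliary* if its coefficient on $\omega$ is zero. When $\omega$ and $b$ are independent, auxiliary signals by themselves say nothing about $\omega$.

After the campaign and $m_i$ observations of each source $i$, the posterior precision matrix is

$$P(m)=(V^0)^{-1}+\sum_jp_jp_j'+\sum_im_ic_ic_i'.$$

The posterior precision of $\omega$ is $\tau(m)=1/[P(m)^{-1}]_{11}$. Let $G_i(m)$ be the increase in $\tau$ from one more observation of source $i$. Agents maximize this *gain*. We write $m(t)$ for the counts after $t$ periods.

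**Definition 1.** Learning is *efficient* if $\tau(m(t))/t\to\rho^2$. For $\eta\in(0,1)$, a campaign is *$\eta$-effective* at $V^0$ if

$$\max_iG_i(m)\ge(1-\eta)\rho^2\qquad\text{for every }m\in\mathbb Z_+^N.$$

This condition covers all count vectors, including those off the path of play. An $\eta$-effective campaign therefore remains effective if its release is delayed, however long society has been trapped.

## 3 Information Acquisition

We first express an agent's choice as a least-squares problem. For $x\in\mathbb R^n$, let $Q_m(x)=(1,x)'P(m)(1,x)$. Let $\xi$ be the minimizer of $Q_m$, and let $D$ be the lower-right $n\times n$ block of $P(m)$. Then $\xi$ is the posterior regression coefficient of $b$ on $\omega$, and $D^{-1}$ is the posterior covariance of $b$ given $\omega$. Define the *response* and the *leverage* of source $i$ by

$$r_i=a_i+h_i'\xi,\qquad \ell_i=h_i'D^{-1}h_i.$$

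**Lemma 1.** *We have $\tau(m)=\min_xQ_m(x)$ and $G_i=r_i^2/(1+\ell_i)$. If $m_i\ge1$, then $\ell_i\le1/m_i$.*

**Lemma 2.** *For every nonempty $A\subseteq[N]$, $\rho(A)=\min_x\max_{i\in A}|a_i+h_i'x|$.*

Lemma 2 is a form of Elfving's (1952) duality. Together the lemmas show that no sequence of $t$ observations yields precision above $\rho^2t$ plus a constant. They also show that some source always has $|r_i|\ge\rho$. Only leverage can keep agents from gaining $\rho^2$ each period.

Fix $\eta_0\in(0,1)$ so small that no set $A$ satisfies $(1-\eta_0)\rho^2\le\rho(A)^2<\rho^2$. It depends only on $C$. The next lemma is a variant of Theorem 3 of Liang and Mu (2017), for which we give a short direct proof.

**Lemma 3.** *Fix any prior, campaign and path, and let $A$ be the set of sources observed infinitely often.*

*(a) The set $A$ is spanning, and $\tau(m(t))/t\to\rho(A)^2$.*

*(b) If all sufficiently late gains are at least $(1-\eta_0)\rho^2$, learning is efficient.*

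*(c) If learning is efficient and Unique Minimizer holds, then $m(t)/t\to\lambda^*$.*

In particular, an $\eta$-effective campaign with $\eta\le\eta_0$ produces exactly efficient learning.

## 4 Main Results

For $\nu>0$ and $\sigma\ge1$, define the classes of priors

$$\mathcal P(\nu)=\{V^0:\nu I\preceq V^0\},\qquad \mathcal P(\nu,\sigma)=\{V^0:\nu I\preceq V^0\preceq\sigma^2I\}.$$

Every prior belongs to some $\mathcal P(\nu,\sigma)$. Label the sources so that $|a_1|=\max_i|a_i|$. A *perturbed audit* is an auxiliary signal

$$\gamma\,(h_1+y)'b+\mathcal N(0,1).\tag{1}$$

It measures the bias of source 1, contaminated by $y'b$.

**Theorem 1 (One signal).** *For every environment, $\eta\in(0,1)$ and $\nu>0$, there is a constant $\Gamma$ such that the following hold for all $\sigma\ge1$.*

*(a) Some perturbed audit of precision at most $\Gamma\sigma^2$ is $\eta$-effective at every prior in $\mathcal P(\nu,\sigma)$ simultaneously.*

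*(b) For each prior in $\mathcal P(\nu,\sigma)$, some perturbed audit of precision at most $\Gamma\sigma$ is $\eta$-effective at that prior.*

The contamination cannot be dropped.

**Example 1.** Let $V^0=\sigma^2I$ with $\sigma^2\ge6$, and let the sources be

$$X_1=4\omega+b_1+b_2+\epsilon_1,\quad X_2=b_1+\epsilon_2,\quad X_3=b_2+\epsilon_3,\quad X_4=\omega+\epsilon_4.$$

The first three together give the optimal speed $16/9$. The fourth always offers a gain of $1$.

Suppose the planner releases the exact audit $\gamma(b_1+b_2)+\mathcal N(0,1)$. As long as sources 2 and 3 have not been observed,

$$r_2=r_3=-\frac{2m_1}{m_1+\gamma^2+1/(2\sigma^2)},\qquad \ell_2=\ell_3\ge\sigma^2/2.$$

Their gains are below $4/(1+\sigma^2/2)\le1$, so they are never observed. The long-run speed is $1$ *for every* $\gamma$.

Now audit $b_1+(1+\delta/\sigma)b_2$ instead, with $\delta>0$ small and $\gamma$ large. The proof of Theorem 1(a) shows that the long-run speed becomes $16/9$.

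The precision in Theorem 1 grows as the prior becomes diffuse. One additional signal removes this dependence.

**Theorem 2 (Two signals).** *For every environment, $\eta\in(0,1)$ and $\nu>0$, there is a constant $\Gamma$ with the following property. For each prior in $\mathcal P(\nu)$, some campaign of two auxiliary signals, each of precision at most $\Gamma$, is $\eta$-effective. The first signal has precision one and depends only on the environment. The second is a perturbed audit tailored to the prior.*

When there are many confounders, these two signals can leave society almost completely ignorant about all but two combinations of them. Agents do the remaining work voluntarily.

The next result shows that Theorem 2 fails with one signal, and that the order in Theorem 1(b) cannot be improved in general.

**Theorem 3 (The cost of a single signal).** *For every $K\ge10$, there are an environment with $K$ states satisfying Unique Minimizer and a constant $c>0$ such that the following holds for all large $\sigma$. If $V^0=\sigma^2I$, then learning is inefficient after any single free signal of precision at most $c\sigma$, whether or not the signal is auxiliary.*

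### 4.1 Proof Sketch for Theorems 1 and 2

Call $m$ a *stall* if every gain is below $(1-\eta)\rho^2$. We rule out stalls directly, without following the dynamics.

The audit makes the leverage of source 1 small. At a stall its response must therefore be noticeably below $|a_1|$, which forces $h_1'\xi$ away from zero. On the other hand, the audit adds the penalty $\gamma^2((h_1+y)'x)^2$ to $Q_m$, and so pulls $(h_1+y)'\xi$ toward zero.

There are two ways to reconcile these forces, and a stall allows neither.

1. The term $y'\xi$ could offset $h_1'\xi$. Since $y$ is small, $\xi$ would have to be large, and some source would then have a large gain.
2. The pull could be balanced by past observations. But at a stall, source 1 and the frequently observed sources miss some direction $v$, since otherwise all leverages would be small. A generic $y$ pulls along $v$, where there is only limited resistance.

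The first argument needs $y$ to be small relative to the prior's uncertainty. The second needs $\gamma^2|y'v|$ to be large. This tension produces the factor $\sigma$.

Only finitely many directions $v$ matter, and they depend only on the environment. One generic signal reduces the conditional uncertainty along each of them to a constant. This is the role of the first signal in Theorem 2.

## 5 Unknown Priors

Theorems 1 and 2 use some knowledge of the prior. We now ask how many signals are needed without any. Let $U_{\mathcal S}$ be the span of $\{c_i:i\in\mathcal S\}$. Under Unique Minimizer, define

$$r^*=|\mathcal S^*|-\min_{\mathcal S}\dim\left(U_{\mathcal S}\cap U_{\mathcal S^*}\right),$$

where $\mathcal S$ ranges over the minimal spanning sets.

**Theorem 4.** *Suppose Unique Minimizer holds.*

*(a) There is a campaign of $r^*$ auxiliary signals after which learning is efficient from every prior.*

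*(b) For every campaign of fewer than $r^*$ signals, of any kind and precision, there is a prior in $\mathcal P(1)$ from which learning is inefficient.*

Each intersection contains $e_1$, so $r^*\le|\mathcal S^*|-1$. The bound of Liang and Mu (2018) is thus tight exactly when some minimal spanning set shares no direction with $\mathcal S^*$ other than $e_1$. This happens, for instance, whenever some source is an unbiased signal of $\omega$.

In the environment constructed for Theorem 3, $r^*=K-1$. A planner who knows nothing about the prior needs $K-1$ signals there. A planner who knows that it is $\sigma^2I$ needs two signals of bounded precision, or one of precision of order $\sigma$.

## 6 Related Literature

The closest results are Proposition 2 of Liang and Mu (2017) and its refinement in Liang and Mu (2018, Section 7.3), a later version of the paper published as Liang and Mu (2020). Theorem 4(a) sharpens their argument. Theorem 4(b) adapts their device of making the prior diffuse outside a subspace. Theorems 1 and 2 use a different mechanism, in which agents acquire most of the missing information themselves.

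That observing a source also teaches one about its bias is an insight of Sethi and Yildiz (2016). That one signal can create demand for another is the complementarity studied by Börgers, Hernando-Veciana and Krähmer (2013).

In statistical terms, the agents run a greedy algorithm for Bayesian $c$-optimal design (Elfving, 1952; Chaloner, 1984). Mussmann (2026) also works with reciprocal variance, and bounds the loss from greedy design by the largest initial leverage score. Our campaigns succeed even when they leave that score arbitrarily large. Kannan et al. (2018) show that random perturbations make a greedy bandit algorithm explore. Their perturbations recur in every period, while ours occurs once.

Other work steers myopic agents by controlling what they learn about the past (Kremer, Mansour and Perry, 2014; Che and Hörner, 2018; Koh and Li, 2026). Brandl, Huang and Jain (2026) establish limits to such policies in the classical herding model. Our planner conceals nothing and acts only once.

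## 7 Conclusion

A planner with some knowledge of the prior need not teach every confounder. She can instead tie the payoff-relevant state to a combination of confounders that agents can learn only by studying all of them.

Our results economize on the number of signals, and their total precision may still be large. The constants depend on the environment and have not been optimized. They also depend on the variance floor $\nu$, and we do not know whether that dependence can be removed from Theorem 2. Nor have we shown that the order $\sigma^2$ in Theorem 1(a) is best possible.

## A Preliminaries

We write $|u|_M=(u'Mu)^{1/2}$. We repeatedly use the fact that

$$D\succeq\lambda hh'\ \text{ with }\lambda>0\quad\Longrightarrow\quad h'D^{-1}h\le1/\lambda.\tag{2}$$

To see this, evaluate the matrix inequality at the vector $D^{-1}h$.

**Proof of Lemma 1.** The Schur complement formula gives $Q_m(x)=\tau(m)+|x-\xi|_D^2$. An observation of source $i$ adds $(a_i+h_i'x)^2$ to $Q_m(x)$. Hence

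$$G_i=\min_u\left\{|u|_D^2+(r_i+h_i'u)^2\right\}=\frac{r_i^2}{1+\ell_i}.$$

The last claim follows from (2). ∎

**Proof of Lemma 2.** If $A$ is not spanning, some vector $(1,x)$ is orthogonal to every $c_i$ with $i\in A$, and both sides are zero.

Otherwise, minimize $\|\beta\|_1$ subject to $\sum_{i\in A}\beta_ic_i=e_1$. The minimizers form a polytope. At an extreme point, the vectors $c_i$ in the support are linearly independent, since otherwise we could move in both directions along a linear dependence and remain optimal. That support is therefore a minimal spanning set, and the minimum is $1/\rho(A)$.

By linear programming duality,

$$1/\rho(A)=\max\{u_1:|c_i'u|\le1\text{ for all }i\in A\}.$$

Writing $u=u_1(1,x)$ gives the result. ∎

This argument also shows that, under Unique Minimizer, the minimizing $\beta$ for $A=[N]$ is unique.

**Proof of Lemma 3.** (a) The set $A$ is nonempty. Evaluate $Q_{m(t)}$ at a point attaining the minimum in Lemma 2. Since sources outside $A$ are observed finitely often, $\tau(m(t))\le\rho(A)^2t+O(1)$.

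Conversely, $\ell_i\to0$ for $i\in A$, and $\max_{i\in A}|r_i|\ge\rho(A)$ in every period. So the gain in period $t$ is at least $\rho(A)^2-o(1)$, and the limit follows.

Leverages never increase. Every gain is thus at least $\rho^2/(1+\max_i\ell_i^0)>0$, where $\ell_i^0$ is the initial leverage. Hence $\rho(A)>0$.

(b) This follows from (a) and the definition of $\eta_0$.

(c) Let $\lambda$ be a limit point of $m(t)/t$. Dividing $\tau(m(t))\le Q_{m(t)}(x)$ by $t$ gives

$$\rho^2\le\sum_i\lambda_i(a_i+h_i'x)^2\qquad\text{for all }x.$$

Choose $x$ to minimize the right side, let $M\ge\rho^2$ be the minimum, and put $u_i=a_i+h_i'x$. The first-order condition is $\sum_i\lambda_iu_ih_i=0$, which implies $\sum_i\lambda_iu_ia_i=M$. Thus $\beta_i=\lambda_iu_i/M$ satisfies $\sum_i\beta_ic_i=e_1$.

By Cauchy–Schwarz, $\|\beta\|_1\le M^{-1/2}\le1/\rho$. So $\beta$ is the unique minimizer, and both inequalities are equalities. Then $|u_i|$ is constant on the support of $\lambda$, and $\lambda_i$ is proportional to $|\beta_i|$. ∎

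## B Proof of Theorem 1

In this appendix, $O(\cdot)$ bounds absolute values, with constants that depend only on $C$, $\eta$ and $\nu$. They do not depend on the prior, on $m$, or on the parameters $\delta$ and $\gamma$ below.

### B.1 The Structure of a Stall

For each $A\subseteq[N]$ containing 1, let

$$W_A=\{v\in\mathbb R^n:h_i'v=0\text{ for all }i\in A\}.$$

Choose one unit vector from each nonzero $W_A$, and let $T$ be the set of chosen vectors. Fix a unit vector $q$ with $q'v\ne0$ for all $v\in T$. These choices depend only on $C$.

Fix $L\ge1$ such that, whenever $W_A=\{0\}$, every $h_j$ is a linear combination of $\{h_i:i\in A\}$ whose absolute coefficients sum to at most $L$. Put

$$\bar\ell=\eta/L^2,\qquad \kappa=\rho\left(1-\sqrt{1-\eta^2}\right),\qquad A(m)=\{1\}\cup\{i:m_i\ge1\}.$$

**Lemma 4.** *Fix any prior and campaign. Suppose that $m$ is a stall and $\ell_1\le\bar\ell$. Then:*

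*(a) $|h_1'\xi|\ge\kappa$;*

*(b) $\|\xi\|=O(1+\|D^{-1}\|^{1/2})$;*

*(c) for $i\in A(m)$, $\ell_i\le1$ and $h_i'\xi=O(1)$;*

*(d) some $v\in T$ satisfies $\sum_im_ir_ih_i'v=O(1)$.*

*Proof.* At a stall,

$$r_i^2<(1-\eta)\rho^2(1+\ell_i)\qquad\text{for all }i.\tag{3}$$

Taking $x=0$ in Lemma 2 gives $|a_1|\ge\rho$. Since $\ell_1\le\eta$, inequality (3) gives $|r_1|\le\rho\sqrt{1-\eta^2}$. This proves (a).

Part (b) follows from (3), because $\ell_i\le\|h_i\|^2\|D^{-1}\|$ and the vectors $h_i$ span $\mathbb R^n$. Part (c) follows from (3) and Lemma 1.

For (d), let $F=\{1\}\cup\{i:m_i\ge1/\bar\ell\}$. Every source in $F$ has leverage at most $\bar\ell$. Suppose $W_F=\{0\}$. The triangle inequality for $|\cdot|_{D^{-1}}$ then gives $\ell_j\le L^2\bar\ell=\eta$ for all $j$. By Lemmas 1 and 2, some gain is at least $\rho^2/(1+\eta)\ge(1-\eta)\rho^2$, a contradiction.

We may therefore take $v\in T\cap W_F$. Only sources with $1\le m_i<1/\bar\ell$ contribute to the sum in (d), and their responses are $O(1)$ by (c). ∎

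### B.2 The First-Order Condition

Let $V^0\in\mathcal P(\nu)$. Let $B$ be the symmetric positive definite square root of the lower-right block of $(V^0)^{-1}$. The prior's contribution to $Q_m$ can be written as

$$(1,x)'(V^0)^{-1}(1,x)=\tau^0+\|Bx+z^0\|^2,\qquad \tau^0>0.$$

Since $(V^0)^{-1}\preceq I/\nu$, we have $\|B\|^2\le1/\nu$. Setting $x=0$ gives $\|z^0\|^2\le1/\nu$.

Let the campaign be the audit (1). We will always choose its parameters so that

$$\|B^{-1}y\|\le\delta\le\sqrt{\bar\ell}/2,\qquad \gamma\ge2/\sqrt{\bar\ell}.\tag{4}$$

Since $D\succeq B^2+\gamma^2(h_1+y)(h_1+y)'$, fact (2) gives

$$\sqrt{\ell_1}\le|h_1+y|_{D^{-1}}+|y|_{D^{-1}}\le1/\gamma+\delta\le\sqrt{\bar\ell}.$$

So Lemma 4 applies at every stall.

For any $v$ orthogonal to $h_1$, differentiating $Q_m$ at $\xi$ in direction $v$ yields

$$(Bv)'(B\xi+z^0)+\gamma^2\big((h_1+y)'\xi\big)\,y'v+\sum_im_ir_ih_i'v=0.\tag{5}$$

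### B.3 Proof of Part (a)

Take $y=\delta q/\sigma$. For $V^0\in\mathcal P(\nu,\sigma)$,

$$D^{-1}\preceq B^{-2}=\operatorname{Var}(b\mid\omega)\preceq\sigma^2I,$$

where the variance is taken under the prior. Hence $\|B^{-1}y\|\le\delta$.

Suppose $m$ is a stall. Lemma 4(b) gives $\|\xi\|=O(\sigma)$, so $y'\xi=O(\delta)$. Fix $\delta$, depending only on $C,\eta,\nu$, small enough that (4) holds and $|y'\xi|\le\kappa/2$. Lemma 4(a) then gives $|(h_1+y)'\xi|\ge\kappa/2$.

Apply (5) with the vector $v$ from Lemma 4(d). The first term is $O(\sigma)$ and the last is $O(1)$. Thus

$$\gamma^2\cdot\frac\kappa2\cdot\frac{\delta|q'v|}{\sigma}=O(\sigma).$$

Since $|q'v|$ is bounded away from zero on $T$, this is impossible once $\gamma^2/\sigma^2$ exceeds a constant. Taking $\gamma^2$ to be a large constant multiple of $\sigma^2$ rules out every stall, at every prior in the class. The audit has precision $\gamma^2\|h_1+y\|^2=O(\gamma^2)$. ∎

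### B.4 Tailoring the Audit to the Prior

Define

$$\bar\sigma(V^0)=\max\left(\{1\}\cup\{1/\|Bv\|:v\in T\}\right).$$

On $\mathcal P(\nu,\sigma)$ we have $\bar\sigma\le\sigma$. Part (b) of Theorem 1 therefore follows from the next result.

**Proposition 1.** *For each $V^0\in\mathcal P(\nu)$, some perturbed audit of precision $O(\bar\sigma(V^0))$ is $\eta$-effective.*

*Proof.* For each nonzero $W_A$, let $w_A$ minimize $\|Bw\|$ over unit vectors $w\in W_A$. Together with $T$, this gives at most $2^N$ vectors.

If $g$ is uniform on the unit sphere, the probability that $|g'u|<\kappa_0$ is the same for every unit vector $u$, and it tends to zero with $\kappa_0$. By a union bound, there is $\kappa_0>0$, depending only on $n$ and $N$, for which some unit vector $g$ satisfies

$$|g'Bw|\ge\kappa_0\|Bw\|\qquad\text{for every }w\in T\text{ and every }w=w_A.\tag{6}$$

Take $y=\delta Bg$, with $\delta$ and $\gamma$ as in (4). Suppose $m$ is a stall, and set $\mu=\gamma^2\delta\,(h_1+y)'\xi$. Equation (5) becomes

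$$(Bv)'(B\xi+z^0+\mu g)+\sum_im_ir_ih_i'v=0\qquad\text{for }v\perp h_1.\tag{7}$$

*Step 1: $\|B\xi\|=O(1)$.* Let $A=A(m)$ and $W=W_A$. Write $\xi=w+x$ with $w\in W$ and $x\perp W$. The vectors $h_i$ with $i\in A$ span $W^\perp$, so Lemma 4(c) gives $\|x\|=O(1)$. If $W=\{0\}$, the step is complete.

Otherwise put $s=1/\|Bw_A\|$, and note that $s\ge\sqrt\nu$. We first bound $\xi$ in terms of $s$. Take any $u\in\mathbb R^n$, with components $u_W\in W$ and $u_\perp\in W^\perp$. For $i\in A$, Cauchy–Schwarz gives $|h_i'u|\le\sqrt{\ell_i}\,|u|_D\le|u|_D$. Hence $\|u_\perp\|=O(|u|_D)$. Moreover,

$$\|u_W\|\le s\|Bu_W\|\le s\left(\|Bu\|+\|B\|\,\|u_\perp\|\right)=O(s|u|_D).$$

Thus $\|D^{-1}\|^{1/2}=O(s)$, and Lemma 4(b) gives $\|w\|\le\|\xi\|=O(s)$.

Next put $z=Bx+z^0$, so that $\|z\|=O(1)$. For $v\in W$ the sum in (7) vanishes, leaving

$$(Bv)'(Bw+z+\mu g)=0\qquad\text{for all }v\in W.\tag{8}$$

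The first-order condition for $w_A$ gives $(Bw_A)'(Bw)=s^{-2}w_A'w$. Taking $v=w_A$ in (8) and using (6), we obtain

$$\frac{\kappa_0|\mu|}{s}\le\frac{\|w\|}{s^2}+\frac{\|z\|}{s}.$$

Therefore $\mu=O(1)$. Taking $v=w$ in (8) now gives $\|Bw\|\le\|z\|+|\mu|=O(1)$. This completes the step.

*Step 2: $\mu$ is large.* By Step 1, $y'\xi=\delta g'B\xi=O(\delta)$. Fix $\delta$, depending only on $C,\eta,\nu$, small enough that (4) holds and $|y'\xi|\le\kappa/2$. Lemma 4(a) then implies $|\mu|\ge\gamma^2\delta\kappa/2$.

*Step 3: $\mu$ is small.* Apply (7) with the vector $v\in T$ from Lemma 4(d). By (6) and Step 1,

$$\kappa_0|\mu|\,\|Bv\|\le\|Bv\|\cdot O(1)+O(1).$$

Hence $\mu=O(\bar\sigma)$.

Steps 2 and 3 contradict each other when $\gamma^2$ is a large enough constant multiple of $\bar\sigma$. With that choice there is no stall. The audit has precision $\gamma^2\|h_1+\delta Bg\|^2=O(\bar\sigma)$. ∎

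The proof uses only property (6) of $g$. A random direction therefore works with probability as close to one as desired, at the cost of a larger constant.

## C Proof of Theorem 2

Let the first signal be $q'b+\mathcal N(0,1)$, with $q$ as in Appendix B.1. Let $\tilde V$ be the covariance matrix after this signal. Then $\tilde V^{-1}\preceq(1/\nu+1)I$, so $\tilde V\in\mathcal P(\nu/(1+\nu))$.

The matrix $\tilde B$ associated with $\tilde V$ satisfies $\tilde B^2=B^2+qq'$. Hence $\|\tilde Bv\|\ge|q'v|$ for all $v\in T$, and $\bar\sigma(\tilde V)$ is bounded by a constant that depends only on $C$.

Apply Proposition 1 with $\tilde V$ as the prior to obtain the second signal. ∎

## D Proof of Theorem 3

Let $\alpha=1.01$. The confounder $b$ ranges over the $(K-1)$-dimensional space $Z=\{z\in\mathbb R^K:\sum_iz_i=0\}$. The prior is $\sigma^2I$ on $\mathbb R\times Z$. The sources are

$$X_0=\omega+\epsilon_0,\qquad X_i=\alpha\omega+b_i+\epsilon_i\quad(1\le i\le K).$$

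Thus $h_i\in Z$ satisfies $h_i'z=z_i$ for $z\in Z$, and $\|h_i\|^2=1-1/K$.

The only minimal spanning sets are $\{0\}$ and $\{1,\dots,K\}$, with $Asd$ equal to $1$ and $1/\alpha$ respectively. So $\rho=\alpha$ and $r^*=K-1$. Source 0 always has gain 1, so any source that is observed must have gain at least 1.

Let the free signal have coefficients $p=(a,h)$ with $\|p\|^2\le c\sigma$, where $c\le 1$ and $\sigma\ge1/c$. Put $\pi=1+\|p\|$, so that $\pi^2\le4c\sigma$. In this appendix the constants in $O(\cdot)$ depend only on $K$.

If only source 0 is ever observed, the speed is $1<\rho^2$. Otherwise, relabel the other sources so that source 1 is the first of them to be observed. Write $h=\zeta h_1+y$, with $\zeta\in\mathbb R$ and $y\perp h_1$.

*Step 1: $\|y\|=O(\pi/\sigma)$.* We may assume $h\ne0$. Just before source 1 is first observed,

$$D=\sigma^{-2}I+hh',\qquad \xi=-\frac{a\,h}{\sigma^{-2}+\|h\|^2}.$$

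Hence $|r_1|\le\alpha+|a|/\|h\|$. The component of $h_1$ orthogonal to $h$ has length $\|h_1\|\,\|y\|/\|h\|$, so

$$\sqrt{\ell_1}\ge\sigma\|h_1\|\,\|y\|/\|h\|.$$

Since $G_1\ge1$, we have $|r_1|\ge\sqrt{\ell_1}$. Therefore $\sigma\|h_1\|\,\|y\|\le\alpha\|h\|+|a|$, which proves the claim.

*Step 2: no source $j\ge2$ is observed twice.* Suppose otherwise, and let $m$ be the count vector just before this first happens. Then $m_1\ge1$, $m_j=1$, and $m_l\in\{0,1\}$ for all $l\ge2$. The vector $\xi$ minimizes

$$\sigma^{-2}\|z\|^2+(a+h'z)^2+\sum_{i=1}^Km_i(\alpha+z_i)^2\qquad\text{over }z\in Z.$$

At the point with $z_1=-\alpha$ and all other coordinates equal to $\alpha/(K-1)$, this expression is $O(\pi^2)$. Hence $a+h'\xi=O(\pi)$ and $\|\xi\|=O(\sigma\pi)$.

For $l\ge2$ with $l\ne j$, differentiate in the direction that raises $z_l$ and lowers $z_j$. This direction is orthogonal to $h_1$, so

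$$m_lr_l-r_j=-\sigma^{-2}(\xi_l-\xi_j)-(a+h'\xi)(y_l-y_j)=O(\pi^2/\sigma)=O(c).$$

Since $G_j\ge1$, we have $|r_j|\ge1$. For small $c$ it follows that $m_l=1$ and $r_l=r_j+O(c)$ for every $l\ge2$.

Source $j$ is weakly preferred to source 1, and $\ell_1\le1$. So $r_1^2/2\le G_1\le G_j\le r_j^2$. Also $\sum_{i=1}^Kr_i=K\alpha$, because $\xi\in Z$. Combining these facts gives $(K-1)|r_j|\le K\alpha+\sqrt2\,|r_j|+O(c)$, or

$$|r_j|\le\frac{K\alpha}{K-1-\sqrt2}+O(c).$$

To bound $\ell_j$, take $v\in Z$ with $v_1=0$, $v_j=1$, and all other coordinates equal to $-1/(K-2)$. Then

$$|v|_D^2=(1+\sigma^{-2})\|v\|^2+(y'v)^2=\frac{K-1}{K-2}+O(c).$$

By Cauchy–Schwarz, $\ell_j\ge(h_j'v)^2/|v|_D^2=\frac{K-2}{K-1}+O(c)$. Consequently,

$$G_j\le\left(\frac{K\alpha}{K-1-\sqrt2}\right)^2\frac{K-1}{2K-3}+O(c).$$

The leading term decreases in $K$ and is below $0.94$ at $K=10$. For small $c$ this contradicts $G_j\ge1$.

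Thus only sources 0 and 1 can be observed infinitely often. By Lemma 3(a), the speed is at most $\rho(\{0,1\})^2=1<\rho^2$. ∎

## E Proof of Theorem 4

Write $U^*=U_{\mathcal S^*}$. Any subspace of $\mathbb R^K$ that contains $e_1$ has the form $\mathbb R\times H$ for a subspace $H\subseteq\mathbb R^n$.

### E.1 Sufficiency

Write $U^*=\mathbb R\times H^*$, and write $U_{\mathcal S}\cap U^*=\mathbb R\times H_{\mathcal S}$ for each minimal spanning set $\mathcal S$. Each $H_{\mathcal S}$ has codimension at most $r^*$ in $H^*$, and there are finitely many of them. Generic vectors $q_1,\dots,q_{r^*}\in H^*$ therefore satisfy

$$H_{\mathcal S}+\operatorname{span}(q_1,\dots,q_{r^*})=H^*\qquad\text{for every }\mathcal S.$$

Release the signals $\gamma q_l'b+\mathcal N(0,1)$ for $1\le l\le r^*$.

Fix any prior and path. By Lemma 3(a), every source in some minimal spanning set $\mathcal S$ is observed infinitely often. For $j\in\mathcal S^*$ we can write

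$$h_j=\sum_{i\in\mathcal S}\alpha_ih_i+\sum_l\chi_lq_l,\qquad \sum_l|\chi_l|\le L',$$

where $L'$ does not depend on the prior, the path or $\gamma$. By (2) and the triangle inequality, $\limsup_t\sqrt{\ell_j}\le L'/\gamma$.

Lemma 2 gives $\max_{j\in\mathcal S^*}|r_j|\ge\rho$ in every period. The limit inferior of the gains is thus at least $\rho^2/(1+L'^2/\gamma^2)$. Choose $\gamma$ so that this exceeds $(1-\eta_0)\rho^2$, and apply Lemma 3(b). ∎

### E.2 Necessity

Fix a campaign $p_1,\dots,p_r$ with $r<r^*$. Let $\mathcal S$ attain the minimum in the definition of $r^*$, and set

$$E=U_{\mathcal S}+\operatorname{span}(p_1,\dots,p_r)=\mathbb R\times H,\qquad J=\{i:c_i\in E\}.$$

We have

$$\dim(E\cap U^*)\le\dim(U_{\mathcal S}\cap U^*)+r<\dim U^*.$$

So $J$ contains $\mathcal S$ but does not contain $\mathcal S^*$. By Unique Minimizer, $0<\rho(J)<\rho$.

Let the prior covariance be the identity on $E$ and $\sigma^2$ times the identity on $E^\perp$, with no covariance between the two and with $\sigma\ge1$. This prior lies in $\mathcal P(1)$. We show that for large $\sigma$, only sources in $J$ are observed. The constants below may depend on the environment and the campaign, but not on $m$ or $\sigma$.

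Suppose $m$ is supported on $J$. Then $Q_m(x)$ is the sum of $\sigma^{-2}\|x_{H^\perp}\|^2$ and a function of $x_H$ that does not involve $\sigma$. In particular $\xi\in H$. Let $R=\max_{i\in J}|r_i|$, which is at least $\rho(J)$ by Lemma 2.

Split $H$ orthogonally into $H_1=\operatorname{span}\{h_i:i\in J\}$ and its complement $H_2$. The component of $\xi$ in $H_1$ has norm $O(1+R)$. The first-order conditions along $H_2$ do not involve $m$, and they determine the other component as a fixed affine function of the first. Therefore $\|\xi\|=O(1+R)=O(R)$.

For $j\notin J$, the vector $h_j$ has a nonzero component $h_j^\perp$ in $H^\perp$. Then $\ell_j\ge\sigma^2\|h_j^\perp\|^2$, so $G_j=O(R^2/\sigma^2)$. For $i\in J$ we have $\ell_i\le\|h_i\|^2$, so

$$\max_{i\in J}G_i\ge\frac{R^2}{1+\max_i\|h_i\|^2}.$$

For large $\sigma$, the next source observed is therefore in $J$. By induction all observed sources are in $J$, and Lemma 3(a) bounds the speed by $\rho(J)^2<\rho^2$. ∎
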